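\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\strong}{\boxtimes}
\newcommand{\rH}{\mathrm H}
\newcommand{\rV}{\mathrm V}

\title{Two-Sided Heterogeneous Recursions:\\ Shorter and Stronger Zero-Error Codes for $C_7$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent lower bounds on the Shannon capacity of the seven-cycle come from recursions that carry an auxiliary independent set alongside the main code. Tandon enlarged the auxiliary set of a product by varying the codebook in one factor. He obtained a code of length $500$ that gives $\Theta(C_7)\ge 3.25883262\ldots$, and he asked for a construction in which both factors vary.

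We give such a \emph{two-sided} construction. Different codebooks can be used in both factors once they contain a common set of words. For $C_7$ this common set can be large, because the auxiliary set of the base gadget can be chosen as an automorphic image of its main code.

The resulting codes improve Tandon's theorem in both length and rate. A code of length $180$ already has a higher rate than his code of length $500$, and a code of length $640$ gives $\Theta(C_7)>3.258858$. The latter bound is unconditional and exceeds the value $3.25885212\ldots$ proposed conditionally in December 2026. Every count follows from a short recurrence, and the base gadget can be checked by hand.
\end{abstract}

\section{Introduction}

A noisy channel determines a graph $G$ on its inputs, in which two inputs are adjacent if the receiver may mistake one for the other. Codes of length $d$ that are never decoded wrongly are the independent sets of the strong power $G^{\strong d}$. Their best growth rate is the Shannon capacity $\Theta(G)=\sup_d\alpha(G^{\strong d})^{1/d}$~\cite{Shannon}. We call $M^{1/d}$ the \emph{rate} of a code with $M$ words of length $d$.

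\paragraph{The seven-cycle.}
Lov\'asz~\cite{Lovasz} proved that $\Theta(C_5)=\sqrt5$ and that $\Theta(C_7)\le 3.3176\ldots$. The value of $\Theta(C_7)$ is still open.

\paragraph{Progress on lower bounds.}
Table~\ref{tab:history} lists recent bounds. All of them start from the $367$-word code of Polak and Schrijver~\cite{PS}. Itty et al.~\cite{Itty} added $64$ words to its square, and Gao~\cite{Gao} turned their construction into a product that can be iterated. Buys, Polak, and Zuiddam (BPZ)~\cite{BPZ} improved the base gadget and later found more general combining rules, which are described in~\cite[Section~4.1]{Tandon}. Tandon~\cite{Tandon}, whose paper is the closest to this one, introduced heterogeneous auxiliary sets.

Most recently, Pulikkoonattu~\cite{Pul} proposed the bound $3.25885212\ldots$ within an asymptotic matching framework of Abdul-Hadi~\cite{AH}. That bound is conditional on a counting estimate. We know~\cite{AH} only from the account in~\cite{Pul}, and we use neither work.

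\begin{table}[ht]
\centering\small
\caption{Recent lower bounds on $\Theta(C_7)$. Decimals are truncated.}\label{tab:history}
\begin{tabular}{llrl}
\toprule
Source & Method & Length & Bound\\
\midrule
Polak and Schrijver~\cite{PS} & circular graphs & $5$ & $3.257865$\\
Itty et al.~\cite{Itty} & modified square & $10$ & $3.258020$\\
Gao~\cite{Gao} & binary recursion & $200$ & $3.258789$\\
BPZ~\cite{BPZ} & better base gadget & $200$ & $3.258805$\\
BPZ, see~\cite{Tandon} & general combining rules & $500$ & $3.258827$\\
Tandon~\cite{Tandon} & one-sided heterogeneity & $500$ & $3.258832$\\
Pulikkoonattu~\cite{Pul} & matchings (conditional) & -- & $3.258852$\\
\midrule
Proposition~\ref{prop:short} & two-sided heterogeneity & $180$ & $3.258835$\\
Theorem~\ref{thm:main} & two-sided heterogeneity & $320$ & $3.258849$\\
Theorem~\ref{thm:main} & two-sided heterogeneity & $640$ & $3.258858$\\
\bottomrule
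\end{tabular}
\end{table}

\paragraph{Contribution and organization.}
Tandon~\cite[Remark~3]{Tandon} leaves open which compatibility conditions would allow heterogeneous choices in both factors of a product. Theorem~\ref{thm:two} gives a sufficient condition: the codebooks should share a set of words. It leads to the last three rows of Table~\ref{tab:history}. The gain in rate is small, as in the preceding rows, while the length needed to pass Tandon's rate falls from $500$ to $180$.

Section~\ref{sec:background} recalls Gao's product and states what we need from the base gadget. Section~\ref{sec:two} proves the two-sided theorem and constructs the code of length $180$. Section~\ref{sec:main} proves the main bound. The base gadget is verified in Appendix~\ref{app:base}.

\section{Problem Statement and Background}\label{sec:background}

\subsection{Confusability and separation}

Vertices $x,y$ are \emph{confusable}, written $x\simeq y$, if they are equal or adjacent. In a strong product, two vertices are confusable exactly when they are confusable in each coordinate. Let $N(A)$ be the set of vertices confusable with some vertex of $A$, so that $N(A\times A')=N(A)\times N(A')$.

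Sets $A,A'$ are \emph{separated}, written $A\perp A'$, if $A'\cap N(A)=\varnothing$. Disjoint subsets of an independent set are separated. We identify $V(C_7)$ with $\mathbb Z_7$ and write words of $\mathbb Z_7^5$ as strings of digits.

\subsection{Gao's product construction}

We will attach several auxiliary sets to the same code, so we split Gao's notion of a gadget into two parts.

\begin{definition}[Frame]
A \emph{private pair} for an independent set $I$ is a pair $(r,q)$ with $q\notin I$ and $N(\{q\})\cap I=\{r\}$; its \emph{center} is $r$. A \emph{frame} consists of an independent set $I$ (the \emph{main code}), $t$ pairwise disjoint private pairs, and two independent sets $P^{\rH},P^{\rV}$ (the \emph{transversals}). The transversals partition the $2t$ endpoints, and each contains one endpoint of every pair. The \emph{core} $B$ is $I$ without the $t$ centers. We put $a=|I|$.
\end{definition}

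\begin{definition}[Auxiliary set]
Relative to a frame, a vertex is \emph{neutral} if it lies in neither $N(P^{\rH})$ nor $N(P^{\rV})$, and \emph{blocked} if it lies in both. An \emph{auxiliary set} is an independent set with no blocked vertex. A frame together with an auxiliary set is a \emph{Gao gadget}.
\end{definition}

\begin{lemma}[Gao~\cite{Gao}; see {\cite[Lemma~1]{Tandon}}]\label{lem:gao}
For $i=1,2$, let $\mathcal F_i$ be a frame in $G_i$, let $X_i$ be an auxiliary set for it, and let $Z_i\subseteq X_i$ consist of neutral vertices. Then $G_1\strong G_2$ has a frame $\mathcal F_{12}$ whose core contains $B_1\times B_2$, with
\begin{align}
a_{12}&=(a_1-t_1)(a_2-t_2)+t_1|X_2|+|X_1|t_2, &
t_{12}&=t_1|Z_2|+|Z_1|t_2,\label{eq:at}\\
P_{12}^{\rH}&=(P_1^{\rH}\times Z_2)\cup(Z_1\times P_2^{\rV}), &
P_{12}^{\rV}&=(P_1^{\rV}\times Z_2)\cup(Z_1\times P_2^{\rH}).\label{eq:trans}
\end{align}
If each $Z_i$ is the whole neutral part of $X_i$, then $X_1\times X_2$ is an auxiliary set for $\mathcal F_{12}$, and its neutral part is $(Z_1\times Z_2)\cup\bigl((X_1\setminus Z_1)\times(X_2\setminus Z_2)\bigr)$.
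\end{lemma}

The cited statement is the case in which $Z_i$ is the whole neutral part of $X_i$. Its private pairs are $((r,y),(q,y))$ for neutral $y\in X_2$ and $((x,r),(x,q))$ for neutral $x\in X_1$. The version above follows by keeping only the pairs with $y\in Z_2$ or $x\in Z_1$, respectively. This leaves the main code unchanged.

\subsection{A base gadget with a shared part}

\begin{proposition}\label{prop:base}
There are a frame in $C_7^{\strong5}$ with main code $I$, core $B$, $a=367$ and $t=8$, and an automorphism $T$ of $C_7^{\strong 5}$, with the following properties.
\begin{enumerate}
\item[(i)] $X=T(I)$ is an auxiliary set with $322$ neutral and $45$ nonneutral words.
\item[(ii)] Its subset $S=T(B)$ has $320$ neutral and $39$ nonneutral words.
\end{enumerate}
\end{proposition}

The numbers in~(i) are those of the BPZ gadget~\cite{BPZ}. We also need the exact equality $X=T(I)$ and the counts in~(ii), so Appendix~\ref{app:base} gives a full proof.

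\section{Two-Sided Refinement of Recursive Gadgets}\label{sec:two}

\paragraph{Motivation.}
For two copies of a gadget with $|X|=s$, formula~\eqref{eq:at} reads
\[
a_{12}=a^2+t^2-2t(a-s).
\]
The product gains $t^2$ words and pays for the amount by which the auxiliary set is smaller than the main code. In Gao's recursion the auxiliary set is a plain Cartesian power, so this cost eventually cancels the gain. Tandon reduces the cost by placing larger codes, such as automorphic images of the main code, in one factor of the auxiliary set. We do so in both factors.

\paragraph{Overview of the construction.}
The obstacle is that words from different codebooks need not be separated. Suppose, however, that all codebooks in a factor contain a set $S_i$. Then $S_i$ is separated from the remainder of each of them. The product therefore splits into four mutually separated regions, according to which coordinates lie in the shared sets. Each region can be filled in its own way.

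The next lemma says which vertices may be used.

\begin{lemma}\label{lem:test}
In the setting of Lemma~\ref{lem:gao}, let $(x,y)$ be a vertex of $G_1\strong G_2$.
\begin{enumerate}
\item[(i)] If $x$ and $y$ are neutral, or if $x\notin N(Z_1)$ and $y\notin N(Z_2)$, then $(x,y)$ is neutral.
\item[(ii)] If $x$ is neutral and $y$ is not blocked, then $(x,y)$ is not blocked.
\item[(iii)] If $x\in X_1\setminus Z_1$, then $(x,y)$ is not blocked.
\end{enumerate}
Statements (ii) and (iii) also hold with the factors exchanged.
\end{lemma}

\begin{proof}
By~\eqref{eq:trans},
\begin{align*}
N(P_{12}^{\rH})&=\bigl(N(P_1^{\rH})\times N(Z_2)\bigr)\cup\bigl(N(Z_1)\times N(P_2^{\rV})\bigr),\\
N(P_{12}^{\rV})&=\bigl(N(P_1^{\rV})\times N(Z_2)\bigr)\cup\bigl(N(Z_1)\times N(P_2^{\rH})\bigr).
\end{align*}
Either hypothesis of~(i) excludes all four products. In~(ii) the first product of each line is excluded, and $(x,y)$ cannot lie in both second products because $y$ is not blocked. In~(iii), independence of $X_1$ gives $x\notin N(Z_1)$, which excludes the second product of each line. The vertex cannot lie in both first products because $x$ is not blocked. The exchanged statements follow in the same way.
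\end{proof}

\begin{theorem}[Two-sided heterogeneous product]\label{thm:two}
Let $\mathcal F_i,X_i,Z_i$ and $\mathcal F_{12}$ be as in Lemma~\ref{lem:gao}. For $i=1,2$, choose a set $S_i\subseteq X_i$, an auxiliary set $Y_i\supseteq S_i$ for $\mathcal F_i$, and an independent set $J_i\supseteq S_i$. Put
\[
S_i^0=S_i\cap Z_i,\qquad S_i^1=S_i\setminus Z_i,\qquad A^\circ=A\setminus S_i\quad\text{for }A\subseteq V(G_i),
\]
and
\[
W=(S_1\times S_2)\cup(S_1^0\times Y_2^\circ)\cup(S_1^1\times J_2^\circ)\cup(Y_1^\circ\times S_2^0)\cup(J_1^\circ\times S_2^1).
\]
\begin{enumerate}
\item[(a)] The following set is an auxiliary set for $\mathcal F_{12}$:
\[
W\cup(Z_1^\circ\times Y_2^\circ)\cup\bigl((X_1^\circ\setminus Z_1)\times J_2^\circ\bigr).
\]
\item[(b)] If $K_i\supseteq S_i\cup Z_i$ is independent for $i=1,2$, then the following set is also an auxiliary set for $\mathcal F_{12}$:
\[
W\cup(Z_1^\circ\times X_2^\circ)\cup\bigl((X_1^\circ\setminus Z_1)\times Z_2^\circ\bigr)\cup\bigl((K_1^\circ\setminus Z_1)\times(K_2^\circ\setminus Z_2)\bigr).
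\]
\end{enumerate}
In each case the listed blocks, including those of $W$, are pairwise disjoint.
\end{theorem}

\begin{proof}
Each block is a product of independent sets and is therefore independent. We first show that distinct blocks are separated, which also makes them disjoint.

The sets $X_i,Y_i,J_i,K_i$ are independent and contain $S_i$. Hence $S_i$ is separated from $X_i^\circ$, $Y_i^\circ$, $J_i^\circ$, $K_i^\circ$, and from $Z_i^\circ\subseteq X_i^\circ$. Give each block the type $(S,S)$, $(S,\circ)$, $(\circ,S)$ or $(\circ,\circ)$, according to whether its factors lie inside or outside $S_1$ and $S_2$. Blocks of different types are then separated.

There is only one block of type $(S,S)$. The two blocks of type $(S,\circ)$ are separated because $S_1^0\perp S_1^1$. The two blocks of type $(\circ,S)$ are separated because $S_2^0\perp S_2^1$. The blocks of type $(\circ,\circ)$ are those outside $W$. In~(a) they are separated because $Z_1\perp X_1\setminus Z_1$. In~(b) the first is separated from the other two because $Z_1\perp X_1\setminus Z_1$ and $Z_1\perp K_1\setminus Z_1$. The second is separated from the third because $Z_2\perp K_2\setminus Z_2$. Thus both sets are independent.

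It remains to show that no vertex is blocked. Split $S_1\times S_2$ into $S_1^0\times S_2$ and $S_1^1\times S_2$. Lemma~\ref{lem:test}(ii) covers
\[
S_1^0\times S_2,\quad S_1^0\times Y_2^\circ,\quad Y_1^\circ\times S_2^0,\quad Z_1^\circ\times Y_2^\circ,\quad Z_1^\circ\times X_2^\circ.
\]
Lemma~\ref{lem:test}(iii) covers
\[
S_1^1\times S_2,\quad S_1^1\times J_2^\circ,\quad J_1^\circ\times S_2^1,\quad (X_1^\circ\setminus Z_1)\times J_2^\circ,\quad (X_1^\circ\setminus Z_1)\times Z_2^\circ.
\]
The last block of~(b) is neutral by Lemma~\ref{lem:test}(i), since $K_i\setminus Z_i$ avoids $N(Z_i)$.
\end{proof}

\begin{corollary}\label{cor:iter}
In the setting of Lemma~\ref{lem:gao}, let $K_i\supseteq Z_i$ be independent for $i=1,2$. Put
\begin{align*}
Z_{12}&=(Z_1\times Z_2)\cup\bigl((K_1\setminus Z_1)\times(K_2\setminus Z_2)\bigr),\\
X_{12}&=Z_{12}\cup\bigl(Z_1\times(X_2\setminus Z_2)\bigr)\cup\bigl((X_1\setminus Z_1)\times Z_2\bigr).
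\end{align*}
Then $X_{12}$ is an auxiliary set for $\mathcal F_{12}$, every vertex of $Z_{12}$ is neutral, and $Z_{12}\subseteq K_1\times K_2$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:two}(b) with $S_1=S_2=\varnothing$. Neutrality follows from Lemma~\ref{lem:test}(i).
\end{proof}

\begin{remark}[Comparison with the one-sided product]
Suppose that $S_1=S_2=\varnothing$ and that each $Z_i$ is the whole neutral part of $X_i$. Then the set in~(a) is the one in~\cite[Theorem~1]{Tandon} with $J_{\rH}=J_{\rV}$, after exchanging the factors. The idea of taking $J$ to be an automorphic image of a main code also comes from that paper. What is new is that $J_1$ and $J_2$, or $K_1$ and $K_2$, occur together.
\end{remark}

\subsection{Warmup: a code of length 180}\label{sec:warm}

From now on a subscript $n$ refers to $C_7^{\strong 5n}$, whose vertices we view as words of $n$ letters from $\mathbb Z_7^5$. \emph{All sizes at level $n$ are divided by $367^n$.} The product formulas are homogeneous, so they are unchanged.

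Let $\mathcal F_1,B,T,X,S$ be as in Proposition~\ref{prop:base}. For each split $n=l+m$ in Table~\ref{tab:levels}, let $\mathcal F_n$ be the product of $\mathcal F_l$ and $\mathcal F_m$ formed with the auxiliary sets $X^l,X^m$ and their whole neutral parts. By Lemma~\ref{lem:gao} and induction, the core of $\mathcal F_n$ contains $B^n$, and $X^n$ is an auxiliary set for $\mathcal F_n$. Its neutral part $Z_n$ consists of the words with an even number of nonneutral letters.

Put $S_n=S^n$, $S_n^0=S_n\cap Z_n$ and $S_n^1=S_n\setminus Z_n$. Since $322-45=277$ and $320-39=281$, the sizes of $Z_n,S_n^0,S_n^1$ are
\begin{equation}\label{eq:parity}
z_n=\frac{367^n+277^n}{2\cdot367^n},\qquad
c_n^0=\frac{359^n+281^n}{2\cdot367^n},\qquad
c_n^1=\frac{359^n-281^n}{2\cdot367^n}.
\end{equation}

We next define an auxiliary set $Y_n$ for $\mathcal F_n$ and an independent set $J_n$, both containing $S_n$. Start with $Y_1=J_1=X$. For $n=l+m$, proceed as follows.
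\begin{itemize}
\item Let $Y_n$ be the set of Theorem~\ref{thm:two}(a), with first input $(X^l,Z_l,S_l,Y_l,J_l)$ and second input $(X^m,Z_m,S_m,Y_m,J_m)$. It contains $S_l\times S_m=S_n$.
\item Form the main code of Lemma~\ref{lem:gao} from $\mathcal F_l,\mathcal F_m$ and the auxiliary sets $Y_l,Y_m$. Let $J_n$ be its image under $T^{\times n}$, which applies $T$ to each letter. That main code contains $B^n$, so $J_n$ contains $T(B)^n=S_n$.
\end{itemize}

Write $y_n,j_n$ for the sizes of $Y_n,J_n$, and let $c_n=c_n^0+c_n^1$. Adding the blocks of Theorem~\ref{thm:two}(a) gives
\[
y_n=c_lc_m+z_l(y_m-c_m)+(1-z_l)(j_m-c_m)+c_m^0(y_l-c_l)+c_m^1(j_l-c_l).
\]
After simplifying this and applying~\eqref{eq:at}, we obtain
\begin{equation}\label{eq:rec}
\begin{aligned}
a_n&=(a_l-t_l)(a_m-t_m)+t_l+t_m,\\
t_n&=t_lz_m+z_lt_m,\\
j_n&=(a_l-t_l)(a_m-t_m)+t_ly_m+y_lt_m,\\
y_n&=1+z_l(y_m-1)+(1-z_l)(j_m-1)+c_m^0(y_l-1)+c_m^1(j_l-1),
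\end{aligned}
\end{equation}
with $a_1=y_1=j_1=1$ and $t_1=8/367$.

\begin{table}[ht]
\centering\footnotesize
\caption{Values of \eqref{eq:parity} and \eqref{eq:rec}, rounded to seven decimals. Dashes mark entries that are not needed.}\label{tab:levels}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{rclllllll}
\toprule
$n$&$l+m$&$z_n$&$c_n^0$&$c_n^1$&$a_n$&$t_n$&$y_n$&$j_n$\\
\midrule
1&&0.8773842&0.8719346&0.1062670&1&0.0217984&1&1\\
2&$1+1$&0.7848377&0.7715626&0.1853158&1.0004752&0.0382511&1&1.0004752\\
3&$1+2$&0.7149865&0.6924451&0.2435749&1.0012986&0.0506691&1.0000583&1.0012986\\
4&$2+2$&0.6622650&0.6296508&0.2859655&1.0023774&0.0600418&1.0001903&1.0023774\\
5&$2+3$&0.6224725&0.5794031&0.3162543&1.0036388&0.0671160&1.0004409&1.0036410\\
8&$4+4$&0.5526599&0.4782365&0.3601168&1.0080799&0.0795271&1.0017286&1.0081028\\
9&$4+5$&0.5397460&0.4552595&0.3648191&1.0096765&0.0818229&1.0023838&1.0097158\\
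16&$8+8$&--&0.3583942&--&1.0212645&0.0879029&1.0083246&1.0215394\\
18&$9+9$&--&--&--&1.0245582&0.0883272&1.0103881&--\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}\label{prop:short}
We have $\alpha(C_7^{\strong180})>1.055\cdot367^{36}>3.258835^{180}$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:gao} to two copies of $\mathcal F_{18}$ with the auxiliary set $Y_{18}$. The main code has normalized size
\[
(a_{18}-t_{18})^2+2t_{18}y_{18}=1.05501\ldots>1.055.
\]
The second inequality follows from $367^{1/5}>3.25786596$ and $1.055^{1/180}>1.00029749$.
\end{proof}

\section{Carrying Two-Sided Heterogeneity through the Recursion}\label{sec:main}

\paragraph{Overview of the construction.}
In the warmup, the private pairs were those of Gao's ordinary recursion. We now keep only the pairs that lie over the shared neutral set $S_{16}^0$. This set is contained in $J_{16}$, so Corollary~\ref{cor:iter} allows $J_{16}$ in both factors at once. The new neutral set lies in $J_{16}\times J_{16}$, so the same device is available at the next level.

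\begin{theorem}\label{thm:main}
We have
\[
\alpha(C_7^{\strong320})>1.10137\cdot367^{64}
\qquad\text{and}\qquad
\alpha(C_7^{\strong640})>1.21517\cdot367^{128}.
\]
The corresponding rates exceed $3.258849$ and $3.258858$, respectively. In particular,
\[
\Theta(C_7)>3.258858.
\]
\end{theorem}

\begin{proof}
The formulas below define exact rational numbers. Values marked $\approx$ are rounded to seven decimals.

\medskip\noindent\textbf{Step 1: Length 160.}
Take two copies of $\mathcal F_{16}$, and in each factor use
\[
(X_i,Z_i,K_i)=(Y_{16},\,S_{16}^0,\,J_{16}).
\]
The set $S_{16}^0$ is neutral because it lies in $Z_{16}$. It is contained in both $Y_{16}$ and $J_{16}$. Lemma~\ref{lem:gao} and Corollary~\ref{cor:iter} therefore give a frame $\mathcal F_{32}$, an auxiliary set $X_{32}$, and a neutral set $Z_{32}\subseteq X_{32}\cap K_{32}$, where $K_{32}=J_{16}\times J_{16}$.

Write $c=c_{16}^0$, and let $s,z,k$ be the sizes of $X_{32},Z_{32},K_{32}$. Then
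\begin{align*}
a_{32}&=(a_{16}-t_{16})^2+2t_{16}y_{16}&&\approx1.0484332,\\
t_{32}&=2t_{16}c&&\approx0.0630078,\\
z&=c^2+(j_{16}-c)^2&&\approx0.5682080,\\
s&=z+2c(y_{16}-c)&&\approx1.0340706,\\
k&=j_{16}^2&&\approx1.0435428.
\end{align*}

\medskip\noindent\textbf{Step 2: The shared set at length 160.}
Put $S_{32}=S_{16}\times S_{16}$, which lies in $K_{32}$. The set $S_{16}^1$ is contained in both $Y_{16}\setminus S_{16}^0$ and $J_{16}\setminus S_{16}^0$. The formulas of Corollary~\ref{cor:iter} thus give $S_{32}\subseteq X_{32}$ and
\[
S_{32}\setminus Z_{32}=(S_{16}^0\times S_{16}^1)\cup(S_{16}^1\times S_{16}^0).
\]
So $S_{32}\cap Z_{32}$ and $S_{32}\setminus Z_{32}$ have the sizes $c_{32}^0$ and $c_{32}^1\approx0.2468921$ given by~\eqref{eq:parity}.

Let $J_{32}$ be the image under $T^{\times32}$ of the main code of $\mathcal F_{32}$. It is independent and has size $a_{32}$. It contains $S_{32}$, because that main code contains $B^{32}$.

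\medskip\noindent\textbf{Step 3: Length 320.}
Take two copies of $\mathcal F_{32}$, and in each factor use
\[
(X_i,Z_i,S_i,Y_i,J_i,K_i)=(X_{32},\,Z_{32},\,S_{32},\,X_{32},\,J_{32},\,K_{32}).
\]
Steps 1 and 2 verify the hypotheses of Lemma~\ref{lem:gao} and Theorem~\ref{thm:two}(b). The product frame $\mathcal F_{64}$ has
\[
a_{64}=(a_{32}-t_{32})^2+2t_{32}s\approx1.1013723,\qquad
t_{64}=2t_{32}z\approx0.0716031.
\]
This proves the first inequality. The auxiliary set $X_{64}$ supplied by Theorem~\ref{thm:two}(b) has size
\begin{align*}
s_{64}&=c_{32}^2+2c_{32}^0(s-c_{32})+2c_{32}^1(a_{32}-c_{32})\\
&\qquad+(z-c_{32}^0)(s-c_{32})+(s-z-c_{32}^1)(z-c_{32}^0)+(k-z-c_{32}^1)^2\\
&=z^2+2z(s-z)+(k-z)^2+2c_{32}^1(a_{32}-k)\approx1.0806321.
\end{align*}

\medskip\noindent\textbf{Step 4: Length 640.}
Apply Lemma~\ref{lem:gao} to two copies of $\mathcal F_{64}$ with the auxiliary set $X_{64}$. The main code has normalized size
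\[
(a_{64}-t_{64})^2+2t_{64}s_{64}=1.215177\ldots,
\]
which proves the second inequality. The two rates follow from
\[
367^{1/5}>3.25786596,\quad 1.10137^{1/320}>1.00030177,\quad 1.21517^{1/640}>1.00030455.\qedhere
\]
\end{proof}

\begin{remark}[Length 500]
The code in~\cite[Theorem~2]{Tandon} has fewer than $1.16\cdot367^{100}$ words. The Cartesian product of our codes of lengths $180$ and $320$ has the same length and more than $1.1619\cdot367^{100}$ words.
\end{remark}

\begin{remark}[Why discarding private pairs helps]
Step 1 gives up about $29\%$ of the private pairs that Gao's ordinary product would retain. In exchange, the auxiliary set keeps about $70\%$ of the main code's gain over the Cartesian power: compare $s-1\approx0.034$ with $a_{32}-1\approx0.048$. The cost $2t(a-s)$ then stays below the gain $t^2$ for two more doublings.
\end{remark}

\section{Concluding Remarks and Open Problems}

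A set of words shared by all codebooks is enough to make heterogeneous choices compatible in both factors of Gao's product. For $C_7$, the size and parity distribution of this set are explicit. They take the place of the computed neighborhood counts in~\cite{Tandon}.

The improvement in rate is modest. It does not reach $3.259$, and the gap to the Lov\'asz bound is essentially unchanged. We have not optimized the product trees systematically. It would be useful to know whether shared sets can be combined with the higher-arity rules of BPZ or with the matching framework described in~\cite{Pul}. Theorem~\ref{thm:two} holds for all graphs, so it can also be applied to gadgets for longer odd cycles.

\section*{Reproducibility and Disclosure of AI Use}

This paper was written by a language model. No program was run, and the proofs have not been formally verified. The numerical claims can be reproduced from \eqref{eq:parity}, \eqref{eq:rec} and Steps 1--4 with a calculator. The only other finite check is the inspection of Table~\ref{tab:code} in Lemma~\ref{lem:nbrs}.

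\begin{thebibliography}{9}
\bibitem{Shannon} C.~E. Shannon, The zero error capacity of a noisy channel, \emph{IRE Trans. Inf. Theory} 2 (1956), 8--19.
\bibitem{Lovasz} L.~Lov\'asz, On the Shannon capacity of a graph, \emph{IEEE Trans. Inf. Theory} 25 (1979), 1--7.
\bibitem{PS} S.~Polak and A.~Schrijver, New lower bound on the Shannon capacity of $C_7$ from circular graphs, \emph{Inform. Process. Lett.} 143 (2019), 37--40.
\bibitem{Itty} N.~Itty, C.~D. Rosin, C.~Carstensen, and D.~Reichman, Improved lower bounds for the Shannon capacity of odd cycles, arXiv:2607.21517, 2026.
\bibitem{Gao} Y.~Gao, A recursive construction improving the lower bound on the Shannon capacity of $C_7$, arXiv:2607.27869, 2026.
\bibitem{BPZ} P.~Buys, S.~Polak, and J.~Zuiddam, Lean-verified lower bounds for the Shannon capacity of odd cycles, arXiv:2607.29681, 2026.
\bibitem{Tandon} R.~Tandon, Strengthening recursive constructions for zero-error Shannon capacity, arXiv:2608.30273, 2026.
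\bibitem{Pul} R.~Pulikkoonattu, Two matching queries for the Shannon capacity of the seven-cycle graph $C_7$, arXiv:2612.33533, 2026.
\bibitem{AH} N.~Abdul-Hadi, Matching first and second marks in codes for the seven-cycle, manuscript and code, 2026, as cited in~\cite{Pul}.
\end{thebibliography}

\appendix
\section{Finite Certificate for the Base Gadget}\label{app:base}

We use a cyclically symmetric form of the Polak--Schrijver construction~\cite{PS}. Up to cyclic shifts and the change of coordinates $w\mapsto(w_0,2-w_1,w_2,2-w_3,w_4)$, the pairs and the automorphism below are those found by Itty et al.~\cite{Itty}. Let $\rho(w_0,\dots,w_4)=(w_4,w_0,w_1,w_2,w_3)$ denote the cyclic shift.

\subsection{The code}

For $u\in\mathbb Z_{382}$, let $v(u)=u\cdot(1,-7,7^2,-7^3,7^4)\in\mathbb Z_{382}^5$. Polak and Schrijver~\cite[Proposition~2.1]{PS} show that any two distinct multiples of $(1,7,7^2,7^3,7^4)$ in $\mathbb Z_{382}^5$ have circular distance at least $108$ in some coordinate. Changing the signs of two coordinates preserves this, so it also holds for the vectors $v(u)$. Since $(-7)^5\equiv1\pmod{382}$, the vector $v(-7u)$ is a cyclic shift of $v(u)$.

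Remove from $\mathbb Z_{382}$ the following three orbits of multiplication by $-7$:
\[
\{68,288,276,360,154\},\quad\{76,232,286,290,262\},\quad\{115,341,287,283,311\}.
\]
Let $U$ be the set of the remaining $367$ residues. For $u\in U$, all coordinates of $v(u)$ lie in $U$. Define $f:U\to\mathbb Z_7$ by the following cyclic intervals, which cover $U$:
\[
\begin{array}{c|ccccccc}
u&[342,15]&[16,67]&[69,123]&[124,176]&[177,231]&[233,285]&[289,340]\\\hline
f(u)&0&1&2&3&4&5&6
\end{array}
\]
Let $x(u)$ be the word obtained by applying $f$ to each coordinate of $v(u)$, and put $X=\{x(u):u\in U\}$. Then $\rho(X)=X$.

\begin{lemma}
The set $X$ is independent in $C_7^{\strong5}$ and has $367$ words.
\end{lemma}

\begin{proof}
Suppose that $x(u)\simeq x(u')$ for distinct $u,u'\in U$. After a cyclic shift, we may assume that $u$ and $u'$ themselves have circular distance at least $108$. Since $f(u)\simeq f(u')$, both lie in one of the cyclic intervals
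\[
[342,67],\ [16,123],\ [69,176],\ [124,231],\ [233,340],\ [177,285],\ [289,15].
\]
The first five have diameter $107$ and the last two have diameter $108$. Hence $\{u,u'\}$ is $\{177,285\}$ or $\{289,15\}$. But
\[
x(177)=46514,\quad x(285)=56412,\quad x(289)=65144,\quad x(15)=05042,
\]
and in both pairs the last digits are $4$ and $2$. This is a contradiction.
\end{proof}

\begin{table}[ht]
\centering\small
\caption{The words $x(u)$, one from each of the $73$ orbits of size five. The code $X$ consists of their cyclic shifts together with $00000$ and $44444$.}\label{tab:code}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{rrrrrrr}
\toprule
1: 00112&2: 00224&3: 00326&4: 00431&5: 00543&6: 06655&7: 06050\\
8: 06062&9: 06104&11: 06311&12: 06423&13: 06535&14: 05630&15: 05042\\
16: 15154&17: 15256&18: 15261&19: 15303&21: 15510&22: 14622&23: 14034\\
24: 14136&25: 14241&26: 14353&27: 14465&28: 14460&29: 14502&31: 13016\\
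32: 13121&33: 13233&34: 13345&35: 13440&36: 13552&37: 12564&38: 12666\\
41: 12225&42: 12320&43: 12432&44: 12544&45: 11646&46: 11051&56: 10250\\
57: 10262&58: 10304&61: 16623&62: 16035&64: 16242&65: 16354&66: 16456\\
72: 25234&73: 25336&75: 25553&77: 24660&82: 24433&83: 24545&84: 23640\\
85: 23052&91: 23520&92: 22632&93: 22044&112: 20330&114: 20554&121: 26434\\
122: 26536&124: 35053&131: 34633&132: 34045&136: 34366&171: 36036&184: 45464\\
185: 45566&223: 40465&224: 40560\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Four neighborhoods}

\begin{lemma}\label{lem:nbrs}
The words of $X$ confusable with $26556$, $25665$, $15664$ and $36550$ are as follows.
\begin{center}\small\upshape
\begin{tabular}{lll}
\toprule
Word&Allowed digits&Confusable words of $X$\\
\midrule
26556&$[123][056][456][456][056]$&16456\\
25665&$[123][456][056][056][456]$&35065\\
15664&$[012][456][056][056][345]$&05604, 04654, 06655, 25553, 26003\\
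36550&$[234][056][456][456][016]$&40560, 46540, 45566, 25441, 25641, 26661\\
\bottomrule
\end{tabular}
\end{center}
\end{lemma}

\begin{proof}
A word is confusable with the word in the first column exactly when it matches the pattern in the second. Read the entries of Table~\ref{tab:code} cyclically. The four patterns occur precisely in the entries with $u$ in
\[
\{66\},\qquad\{13\},\qquad\{224,223,6,75,3\},\qquad\{224,223,185,44,37,38\},
\]
respectively, and once in each. The two constant words match none of the patterns.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:base}}

Let $\pi(w)=(w_0,w_3,w_1,w_4,w_2)$, $T=\pi^{-1}$ and $I=\pi(X)$. Since $\pi\rho=\rho^2\pi$, the independent set $I$ is invariant under $\rho$. Moreover,
\[
\pi(16456)=15664,\quad\pi(26556)=25665,\quad\pi(35065)=36550,\quad\pi(25665)=26556.
\]
For $k\in\mathbb Z_5$, put
\[
r_k=\rho^k(15664),\quad q_k=\rho^k(25665),\quad r'_k=\rho^k(36550),\quad q'_k=\rho^k(26556).
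\]
Applying $\rho^k\pi$ to the first two rows of Lemma~\ref{lem:nbrs} shows that $(r_k,q_k)$ and $(r'_k,q'_k)$ are private pairs for $I$. These ten pairs are disjoint. Select the five unprimed pairs and the primed pairs with $k=1,2,3$, and set
\[
P^{\rH}=\{r_0,r'_1,r_2,r'_3,r_4,\ q_1,q'_2,q_3\},\qquad
P^{\rV}=\{q_0,q'_1,q_2,q'_3,q_4,\ r_1,r'_2,r_3\}.
\]

\emph{The transversals are independent.} The centers lie in $I$. Each $q_k$ or $q'_k$ is confusable with only one center, and that center lies in the other transversal. The words $q_k,q'_k$ have the digit $2$ in position $k$ and the digits $5,6$ elsewhere. Two such words with different indices are therefore not confusable, and within each transversal their indices are distinct.

\emph{The set $X$ is auxiliary.} Among the thirteen words in the last column of Lemma~\ref{lem:nbrs}, the only coincidences up to cyclic shift are
\[
40560=\rho(05604),\qquad 46540=\rho^{-1}(04654).
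\]
Hence $r'_k$ has exactly one common neighbor in $X$ with $r_{k+1}$ and exactly one with $r_{k-1}$. No other two endpoints have a common neighbor in $X$. For $k=1,3$, the words $r_{k-1},r'_k,r_{k+1}$ all lie in $P^{\rH}$, and for $k=2$ they all lie in $P^{\rV}$. Thus no word of $X$ is blocked. The number of nonneutral words is
\[
5\cdot5+3\cdot6-6+8=45,
\]
which proves~(i).

\emph{The shared set.} The map $T$ sends the eight centers to all five shifts of $16456$ and to three shifts of $35065$. All five shifts of $35065$ are nonneutral, since they are confusable with $q_0,\dots,q_4$. Exactly three shifts of $16456$ are nonneutral, namely those confusable with $q'_1,q'_2,q'_3$. So $S=T(B)$ is obtained from $X$ by deleting six nonneutral and two neutral words. This proves~(ii).\qed

\end{document}
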